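# Towards Optimal Replay Memory for Macro-AUC oriented Multi-Label Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Label Continual Learning (MLCL), a small buffer must represent many imbalanced labels at once. The Macro-AUC oriented guarantee of Zhang et al. (2025) has a memory term that decays as $M^{-1/2}$ in the buffer size $M$ and diverges as labels become rare. We determine the optimal memory term. It is governed by a *replay complexity* $C$, which depends on how labels co-occur and stays bounded under arbitrary imbalance. For every sequence of label distributions, the minimax generalization gap of the surrogate risk is $(1+o(1))\Lambda r\,C^{3/2}/\sqrt M$ as the number of stored examples per label grows, where $\Lambda$ and $r$ bound the weight and feature norms. A priority rule attains this constant without knowing future tasks. For Macro-AUC itself, a second rule achieves the dimension-free rate $\widetilde O(M^{-1/2-c\gamma})$ at normalized margin $\gamma$. The gain $c\gamma$ is optimal up to a factor $\log(1/\gamma)$ among bounds of this form.

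## 1 Introduction

A continual learner receives tasks one at a time and cannot revisit their full datasets. Replay methods limit forgetting by keeping a few examples from the past. When each example carries several labels, choosing these examples is difficult. A uniform buffer contains almost no positives of a rare label, while a buffer enriched for one label distorts the class-conditional distributions of the others.

Macro-AUC gives all labels equal weight, so it is sensitive to both effects. To optimize it, Zhang et al. (2025) introduced the Reweighted Label-Distribution-Aware Margin (RLDAM) loss and the Weight Retain Updating (WRU) rule. Their main theorem charges an old task roughly $(\tilde n\tau_k)^{-1/2}$ for label $k$, where $\tilde n$ is the task's share of the buffer and $\tau_k$ is the minority frequency of the label. It leaves open whether the dependence on imbalance, or on the buffer size, is necessary.

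We answer both questions. Our contributions are as follows.

(1) We give a memory rule whose memory term stays bounded as $\tau_k\to0$. The guarantee involves neither task discrepancies nor risks of earlier models (Theorem 1).

(2) We prove a matching lower bound, including the leading constant, for every sequence of label distributions. It covers every choice of stored inputs and every replay objective (Theorem 2).

(3) We show that Macro-AUC can be preserved at a polynomially faster rate than its surrogate, for every bounded kernel (Theorem 3).

## 2 Preliminaries

**Notations.** A superscript $i$ refers to task $i$, and a subscript $t$ refers to tasks $1,\dots,t$ together. We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$, and $[\![\cdot]\!]$ for an indicator. The symbol $\lesssim$ hides an absolute constant.

### 2.1 Problem Setup

**Multi-Label Continual Learning.** Task $i$ has a set $\mathbb K^i$ of $K^i$ labels. These sets are disjoint, and $K_t=\sum_{i\le t}K^i$. The dataset $\mathbb D^i$ consists of $n^i$ i.i.d. examples $(x_j,y_j)$ from a distribution $P^i$ on $\mathcal X\times\{\pm1\}^{\mathbb K^i}$. Datasets of different tasks may be dependent. Let $\pi^i$ be the law of the label vector and $\hat\pi^i$ its empirical version.

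For $k\in\mathbb K^i$ and $s\in\{\pm1\}$, let $P_k^s$ be the law of $x$ given $y_k=s$. Let $n_k^s$ be the number of such examples and $\hat P_k^s$ their empirical distribution. All guarantees concern the event that every $n_k^s\ge1$, since the empirical risk is otherwise undefined.

**Replay-Based CL.** The buffer holds at most $M$ examples in total, each with a constant number of scalars. A discarded example cannot be recovered.

### 2.2 Evaluation Measure

One minus the Macro-AUC of $f$ on task $i$ is the average over $k\in\mathbb K^i$ of $(P_k^+\otimes P_k^-)\{f_k(x^+)\le f_k(x^-)\}$. The RLDAM surrogate is
$$
R^i(f)=\frac1{K^i}\sum_{k\in\mathbb K^i}\sum_{s}\mathbb E_{P_k^s}\,\ell_k^s(f_k(x)),\qquad \ell_k^s(z)=\rho_k^s\,(\Delta_k^s-sz)_+ ,
$$
with $\rho_k^s,\Delta_k^s>0$. This covers the shifted hinge ($\rho=1$) and the normalized hinge ($\rho=1/\Delta$). Replacing $P_k^s$ by $\hat P_k^s$ gives
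$$
\hat R^i(f)=\sum_{j\in\mathbb D^i}\mathcal L_j(f),\qquad 
\mathcal L_j(f)=\sum_{k\in\mathbb K^i}\frac{\ell_k^{y_{jk}}(f_k(x_j))}{K^i\,n_k^{y_{jk}}}.
$$
We put $R_t=\sum_{i\le t}R^i$ and $\hat R_t=\sum_{i\le t}\hat R^i$.

## 3 Method

We first define a score for each label vector. We then build two memory rules on it.

### 3.1 Replay Complexity

Let $\pi$ be a law on $\{\pm1\}^K$ whose marginals $\pi_k^s=\pi(y_k=s)$ are positive. For a positive function $h$ on its support, set
$$
a_k(y)=\frac{\rho_k^{y_k}}{K\pi_k^{y_k}},\qquad \sigma_k(h)=\sqrt{\mathbb E_\pi[a_k^2/h]} .
$$
If examples are stored at a rate proportional to $h$, then $\mathbb E_\pi h$ measures the memory used and $\sigma_k(h)$ measures the error for label $k$. The **replay complexity** is the value of the convex program
$$
C(\pi)=\frac13\min_{h>0}\Big\{\mathbb E_\pi h+2\sum_{k}\sigma_k(h)\Big\}. \tag{1}
$$
Write $C_t=\sum_{i\le t}C(\pi^i)$, $\hat C^i=C(\hat\pi^i)$ and $\hat C_t=\sum_{i\le t}\hat C^i$. If $h^i$ solves (1) for $\hat\pi^i$, the **score** of example $j\in\mathbb D^i$ is $v_j=h^i(y_j)/n^i$. The scores of task $i$ sum to $\hat C^i$ (Lemma 1).

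### 3.2 Priority Updating for Memory

> **Algorithm 1: Replay with Priority Updating.** For $i=1,2,\dots$:
> 1. Train on $\hat R^i+\tilde R_{i-1}$, where $\tilde R_0=0$ and $\tilde R_t$ is defined in (2).
> 2. Fix an anchor $F_k$ for each $k\in\mathbb K^i$, for example zero or the head just learned. Store the number $\hat R^i(F)$.
> 3. Give each $j\in\mathbb D^i$ the key $U_j/v_j$, with fresh independent $U_j\sim\mathrm{Unif}[0,1]$.
> 4. From the buffer and $\mathbb D^i$, keep the $M$ examples with the smallest keys.

Fix $0<m\le M$. After task $t$, let $p_j=\min\{1,mv_j/\hat C_t\}$ and $\xi_j=[\![U_j\le p_j]\!]$. The replay risk is
$$
\tilde R_t(f)=\hat R_t(F)+\sum_{j\text{ in the buffer}}\frac{\xi_j}{p_j}\big(\mathcal L_j(f)-\mathcal L_j(F)\big). \tag{2}
$$
The anchor shifts (2) by a constant in $f$. It therefore affects the guarantee but not the training.

### 3.3 Halving Updating for Memory

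The second rule also looks at the inputs. It represents $\mathbb D^i$ by a large multiset whose frequencies are proportional to the scores. It then halves this multiset repeatedly by vector balancing (Appendix D.3), which gives a nested chain.

After task $t$, the rule keeps from task $i$ the largest member of the chain of size at most $M\hat C^i/\hat C_t$. This quota decreases with $t$, so old tasks only lose examples. The retained examples define measures $\mu_k^s$ of mass at most one, which stand in for $P_k^s$.

## 4 Theoretical Analyses

We work in the kernel setting of Zhang et al. (2025).

**Assumption 1.**

1. The feature map $\Phi$ takes values in a Hilbert space, and $\|\Phi(x)\|\le r$.
2. The hypothesis class is $\mathcal F=\{f: f_k=\langle w_k,\Phi(\cdot)\rangle,\ \|w_k\|\le\Lambda\text{ for all }k\}$. The anchor $F\in\mathcal F$ has weights $w_k^F$.
3. The losses are bounded by a constant $B$ on $[-\Lambda r,\Lambda r]$. The parameters $\rho_k^s,\Delta_k^s$ depend on the data at most through $n_k^+$ and $n_k^-$.

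Theorem 1 of Zhang et al. mixes three bounds for each old task. Two of them contain the population risk of the previous model and a model-change term. The third adds to the empirical risk a confidence term and
$$
\epsilon^i=\frac{4\Lambda r}{\sqrt{\tilde n^i}}\cdot\frac1{K^i}\sum_{k\in\mathbb K^i}\frac{\rho_k^++\rho_k^-}{\sqrt{\tau_k}}, \tag{3}
$$
where $\tilde n^i$ is the number of stored examples of task $i$ and $\tau_k=\min_s n_k^s/n^i$.

**For Priority Updating in MLCL.** Fix $\delta\in(0,1)$ and let $L=\log(6/\delta)$. Define
$$
\mathcal B_t=2\Lambda r\sum_{i,k,s}\frac{\rho_k^s}{K^i\sqrt{n_k^s}}+B\sqrt{2tL\sum_{i,k,s}\frac1{K^in_k^s}},
$$
with sums over $i\le t$, $k\in\mathbb K^i$ and $s=\pm1$. This is a batch term of the usual kind for joint training on the full datasets. It does not involve $M$.

**Theorem 1 (Learning guarantee of Priority Updating, full proof in Appendix B).** *Suppose Assumption 1 holds. Fix $t\ge1$ and $d>0$. Let $M\ge8L$ and $m=M-\sqrt{2ML}$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $\|w_k-w_k^F\|\le d$ for all labels of tasks $1,\dots,t$ satisfies*
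$$
\big|R_{t+1}(f)-\tilde R_t(f)-\hat R^{t+1}(f)\big|\le(1+2\sqrt L)\,\frac{d\,r\,\hat C_t^{3/2}}{\sqrt m}+\mathcal B_{t+1}.
$$
*With $F=0$ and $d=\Lambda$, this covers all of $\mathcal F$.*

**Proposition 1 (Size of the replay complexity, full proof in Appendix A).** *With $\tau_k=\min_s\pi_k^s$,*
$$
C(\pi)^{3/2}\le\min\Big\{\frac1K\sum_k\frac{\rho_k^++\rho_k^-}{\sqrt{\tau_k}},\ \ \frac1{\sqrt K}\sum_k(\rho_k^++\rho_k^-)\Big\}.
$$
*Suppose further that all $\rho_k^s=1$ and that the labels form $J$ equal blocks. If labels within a block coincide, and different blocks are never positive together, then $\sqrt J\le C(\pi)^{3/2}\le2\sqrt J$.*

**Remark.** **(1)** For every split of the buffer among tasks, Proposition 1 and Hölder's inequality (6) give $\Lambda r\hat C_t^{3/2}/\sqrt M\le\frac14\sum_{i\le t}\epsilon^i$.

**(2)** The improvement is unbounded. With common values of $K^i=K$, $\rho$ and $\tau$, the factor $\tau^{-1/2}$ in (3) is replaced by at most $\min\{\tau^{-1},K\}^{1/2}$.

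**(3)** Label frequencies do not determine the cost of replay. In the block example every label can have the same frequency $\tau\le1/K$, while $C^{3/2}$ ranges from order $1$ to order $\sqrt K$.

**(4)** The model change $d$ multiplies the memory rate. Small updates and a large buffer therefore reinforce each other, whereas a convex combination of bounds gives only the better of the two.

**Optimality for Every Label Distribution.** Fix the loss parameters and the label laws $\pi^1,\dots,\pi^t$. An *instance* consists of a feature map of norm at most $r$ and distributions $P^1,\dots,P^t$ with these label laws.

A *replay objective* consists of a set $S\subseteq\mathcal X$ with $|S|\le M$ and an arbitrary function $\Psi$ of the outputs $f|_S$ of all heads on $S$. Both may depend on the whole instance. We require only $\Psi(0)=R_t(0)$, which prevents hiding the gap in an additive constant. The empirical RLDAM risk satisfies this normalization. Define
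$$
\mathcal G_M=\sup_{\text{instances}}\ \inf_{S,\Psi}\ \sup_{f\in\mathcal F}\big[R_t(f)-\Psi(f|_S)\big].
$$

**Theorem 2 (The minimax replay gap, full proof in Appendix C).** *For all label laws with positive marginals and all $M\ge6$,*
$$
\frac{\Lambda r\,C_t^{3/2}}{\sqrt M+\sqrt{K_t}}\ \le\ \mathcal G_M\ \le\ \frac{\Lambda r\,C_t^{3/2}}{\sqrt M-\sqrt{\log M}-1}.
$$

**Remark.** **(1)** The two sides are within an absolute constant factor once $M\ge K_t$. Their ratio tends to one as $M/K_t\to\infty$, uniformly over label laws, margins and numbers of tasks.

**(2)** The upper bound comes from Algorithm 1, whose selection uses only labels. Knowing the inputs, the distributions or the future tasks cannot improve the worst-case leading constant.

**For Halving Updating and Macro-AUC.** Theorem 2 concerns the surrogate risk. For the ranking error a faster rate is possible. Take $\Delta_k^+=\Delta_k^-=\Delta_k$ and $\rho_k^s=1/\Delta_k$, as Zhang et al. do. For $u\in\mathbb R$, let
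$$
Q^u(f)=\sum_{i\le t}\frac1{K^i}\sum_{k\in\mathbb K^i}(P_k^+\otimes P_k^-)\big\{f_k(x^+)-f_k(x^-)\le u\Delta_k\big\}.
$$
Thus $Q^0$ is the Macro-AUC error summed over tasks. Let $\tilde Q^u$ be the same expression with the buffer measures $\mu_k^s$.

**Theorem 3 (Learning guarantee of Halving Updating, full proof in Appendix D).**

*(a) There are absolute constants $c_0,c_1>0$ such that the following holds. Suppose Assumption 1 holds and $0<\gamma\le\Delta_k/(\Lambda r)\le1$ for all $k$. Fix $t,M\ge1$ and let $n=\max_{i\le t}n^i$. With probability at least $1-\delta$, for all $f\in\mathcal F$ and $u\in\mathbb R$,*
$$
Q^{u-1}(f)-\mathcal E\le\tilde Q^u(f)\le Q^{u+1}(f)+\mathcal E, \tag{4}
$$
*where*
$$
\mathcal E=c_1\sqrt{\log(nK_tM)}\,\Big(\frac{K_t}M\Big)^{c_0\gamma}\,\frac{\Lambda r\,\hat C_t^{3/2}}{\sqrt M}+8\mathcal B_t .
$$

*(b) For each integer $N\ge1$, let $\gamma=1/(8N)$ and $M=2^{N-1}$. There is a one-label task with $\Delta_1/(\Lambda r)=\gamma$ on which (4) forces $\mathcal E\ge\gamma/\sqrt M$, for every weighted buffer of size $M$. Consequently, the exponent $c_0\gamma$ in (a) cannot be replaced by any $\omega(\gamma\log(1/\gamma))$ as $\gamma\to0$.*

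**Remark.** **(1)** A minimizer $\hat f$ of $\tilde Q^1$ satisfies $Q^0(\hat f)\le\inf_{f\in\mathcal F}Q^2(f)+2\mathcal E$. The leading constant is one, and no low-noise, dimension or spectral condition is needed.

**(2)** A pair with $f_k(x^+)-f_k(x^-)\le\Delta_k$ has RLDAM loss at least one. Hence $Q^0(f)$ is also at most the RLDAM risk under the measures $\mu_k^s$, plus $\mathcal E$.

**Why Label Ratios Are Not Enough.** The derivation of (3) treats the buffer as an i.i.d. sample. WRU instead greedily adds the example that minimizes $\sum_k|n_k^+/n_k^--m_k^+/m_k^-|$, where $m_k^s$ are the resulting buffer counts. We read a zero denominator as giving $\infty$.

**Proposition 2 (full proof in Appendix E).** *There are a two-label task, with fixed margins, and an $f\in\mathcal F$ of Macro-AUC at most $1/2$ with the following property. For every fixed $M$, with probability tending to one as $n\to\infty$, $f$ has zero loss on every example stored by WRU.*

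So (3) does not in general bound the gap between the true risk and the risk on a WRU buffer. Our comparisons grant it a uniformly sampled buffer.

## 5 Related Work

**Continual Learning.** Shi and Wang (2023) developed the three-way decomposition used by Zhang et al. (2025). More recently, Peng et al. (2026) proved recovery guarantees for dependent regression tasks with fixed or uniformly sampled buffers. Gong et al. (2026) gave information-theoretic bounds for replay. Neither treats Macro-AUC or optimal label-dependent selection.

**Multi-Label Continual Learning.** Kim et al. (2020) and Liang and Li (2022) balance the class frequencies in the buffer. The closest work is Zhang et al. (2025), whose loss combines those of Wu et al. (2023) and Cao et al. (2019). Shao and Wu (2025) obtain fast batch rates for Macro-AUC surrogates under variance and spectral conditions. Those results concern the batch term and not the memory term. We know of no earlier sharp characterization of the memory term in MLCL.

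**Sampling and Coresets.** Convex programs for multi-purpose sample allocation are classical (Chromy 1987; Falorsi and Righi 2015). Our keys are those of priority sampling (Duffield et al. 2007), and (2) is a Horvitz–Thompson estimator with a control variate. Alishahi et al. (2026) give near-tight dimension-free sample sizes for a single regularized classifier. Our lower bound uses the classical idea, due to Bakhvalov, of a function that vanishes on all sample points. The new step is that the optimality conditions of (1) supply one feature map that is hard for all labels at once.

**Discrepancy.** Repeated halving beats random sampling for classes of bounded VC dimension (Matoušek et al. 1993). Karnin and Liberty (2019) use vector balancing to build coresets for learning. Theorem 3 combines the Gram–Schmidt walk (Bansal et al. 2018), the polynomial lifting of Shalev-Shwartz et al. (2011), the sign approximation of Diakonikolas et al. (2010), and the covering argument of Zhang (2002).

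## 6 Conclusion and Discussion

The memory cost of the RLDAM risk is determined, with its leading constant, by a convex program over the label distribution. Macro-AUC itself admits a faster rate.

The results have three limits. Theorem 2 need not be tight when $M\ll K_t$. The lower bounds concern guarantees that are uniform over $\mathcal F$, as is that of Zhang et al.; a learner that freezes its old kernel heads has $d=0$ and does not forget. Finally, the gain in Theorem 3 requires large buffers when $\gamma$ is small, as part (b) shows it must. We have not evaluated the rules experimentally.

# Appendix

## A Properties of the Replay Complexity

**Lemma 1 (Optimality conditions).** *The minimum in (1) is attained. For a minimizer $h$, put $C=C(\pi)$, $\sigma_k=\sigma_k(h)$ and $\phi_k=a_k/(\sqrt{\sigma_k}\,h)$. Then, on the support of $\pi$,*
$$
\sum_k\phi_k^2=1,\qquad \mathbb Eh=\sum_k\sigma_k=C,\qquad \mathbb E[a_k\phi_k]=\sigma_k^{3/2},\qquad \sum_ka_k\le\sqrt C\,h .
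$$
*Moreover,*
$$
C^{3/2}=\min_{h'>0}\sqrt{\mathbb Eh'}\,\sum_k\sigma_k(h'). \tag{5}
$$

*Proof.* The objective diverges when any $h(y)$ tends to $0$ or $\infty$, so it has an interior minimizer. Its derivative in $h(y)$ is $\pi(y)(1-\sum_k\phi_k(y)^2)$, which gives the first identity.

By definition, $\mathbb E[h\phi_k^2]=\sigma_k$ and $\mathbb E[a_k\phi_k]=\sigma_k^{3/2}$. Summing the former over $k$ gives $\mathbb Eh=\sum_k\sigma_k$, so both equal $C$. Cauchy–Schwarz gives $\sum_ka_k=h\sum_k\sqrt{\sigma_k}\phi_k\le h\sqrt C$.

For (5), optimize over the scale of $h'$, using $\min_{\lambda>0}(\lambda X+2Y/\sqrt\lambda)=3(XY^2)^{1/3}$. ∎

We also use Hölder's inequality in the following form, for positive numbers:
$$
\sum_l\frac{\alpha_l^{3/2}}{\sqrt{\beta_l}}\ge\frac{(\sum_l\alpha_l)^{3/2}}{\sqrt{\sum_l\beta_l}}. \tag{6}
$$

**Proof of Proposition 1.** The first bound is (5) with $h'=1$. For the second, take $h'=\sum_ka_k/\mathbb Ea_k$. Then $\mathbb Eh'=K$ and $\sigma_k(h')\le\mathbb Ea_k=(\rho_k^++\rho_k^-)/K$.

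In the block example, replacing each block by one label leaves $\sum_k\sigma_k(h')$ unchanged. The second bound then gives $C^{3/2}\le2\sqrt J$.

Conversely, for any $h'$ let $H_k=\mathbb E[h'[\![y_k=1]\!]]$. Cauchy–Schwarz gives $\sigma_k(h')\ge1/(K\sqrt{H_k})$. The average of the $H_k$ is at most $\mathbb Eh'/J$. By Jensen's inequality, $\sum_k\sigma_k(h')\ge\sqrt{J/\mathbb Eh'}$, and (5) finishes the proof. ∎

## B Proof of Theorem 1

### B.1 The Batch Term

**Lemma 2.** *Let $\lambda\ge1$. For each $k,s$, let $\mathcal H_k^s$ be a class of $[0,B]$-valued functions that depends on the data only through $n_k^\pm$. Suppose its Rademacher complexity on $n_k^s$ points is at most $\lambda\rho_k^s\Lambda r/\sqrt{n_k^s}$. Let $Y_k^s=\sup_{g\in\mathcal H_k^s}|P_k^sg-\hat P_k^sg|$. Then $\sum_{i,k,s}Y_k^s/K^i\le\lambda\mathcal B_t$ with probability at least $1-3e^{-L}$.*

*Proof.* Put $W_k^s=(\sqrt{n_k^s}\,Y_k^s-2\lambda\rho_k^s\Lambda r)_+/B$, and set it to zero if a count of label $k$ vanishes. Condition on the values of label $k$ in its dataset. The inputs with $y_k=s$ are then i.i.d. from $P_k^s$. Symmetrization and McDiarmid's inequality give $\Pr(W_k^s>u)\le2e^{-2u^2}$, and hence $\mathbb E\exp((W_k^s)^2)\le3$.

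The weights $1/(2tK^i)$ sum to one over $(i,k,s)$. By Jensen's and Markov's inequalities, $\sum_{i,k,s}(W_k^s)^2/K^i\le2tL$ with probability at least $1-3e^{-L}$. Now apply Cauchy–Schwarz to $\sum_{i,k,s}BW_k^s/(K^i\sqrt{n_k^s})$. ∎

By the standard contraction inequality, the loss classes satisfy the hypothesis with $\lambda=1$. Thus $\sup_{\mathcal F}|R_t-\hat R_t|\le\mathcal B_t$ with that probability.

### B.2 Contraction without Symmetrization

Symmetrizing the memory term would lose a factor of two. For monotone losses this is avoided by a variant of the usual contraction proof (Meir and Zhang 2003).

**Lemma 3.** *Let $\eta_j$ be finitely many independent centered variables, each taking at most two values. Let $\varphi_j$ be nondecreasing and $1$-Lipschitz, and let $z_j$ be bounded functions of $w$. Then*
$$
\mathbb E\sup_w\sum_j\eta_j\varphi_j(z_j(w))\le\mathbb E\sup_w\sum_j\eta_jz_j(w).
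$$

*Proof.* We remove the $\varphi_j$ one at a time. Condition on all variables except one, $\eta$, and call the remaining sum $A(w)$. Suppose $\eta=\alpha\ge0$ with probability $p$ and $\eta=-\beta$ otherwise, so that $c:=p\alpha=(1-p)\beta\ge0$. The expected supremum equals
$$
\sup_{w,w'}\big\{pA(w)+(1-p)A(w')+c\,[\varphi(z(w))-\varphi(z(w'))]\big\}.
$$
If $z(w)\ge z(w')$, replacing $\varphi$ by the identity does not decrease the expression in braces. Otherwise, by monotonicity, the expression is at most $\max\{A(w),A(w')\}$. With the identity in place of $\varphi$, this value is attained at $(w,w)$ or $(w',w')$. ∎

### B.3 The Memory Term

Condition on all datasets, which fixes the $p_j$. Let
$$
\eta_j=1-\xi_j/p_j,\qquad G=dr\hat C_t^{3/2}/\sqrt m .
$$
The $\eta_j$ are independent and centered, and $\mathbb E\eta_j^2=1/p_j-1\le\hat C_t/(mv_j)$. Define
$$
Z^i=\sup\sum_{j\in\mathbb D^i}\eta_j\big(\mathcal L_j(f)-\mathcal L_j(F)\big),\qquad Z=\sum_{i\le t}Z^i\ge0,
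$$
where the supremum is over $\|w_k-w_k^F\|\le d$ for $k\in\mathbb K^i$.

Apply Lemma 1 to $\hat\pi^i$ and put $b_{jk}=a_k(y_j)/n^i$. Then
$$
\sum_{j\in\mathbb D^i}\frac{b_{jk}^2}{v_j}=\sigma_k^2,\qquad \sum_{k\in\mathbb K^i}b_{jk}\le v_j\sqrt{\hat C_t}. \tag{7}
$$

*Expectation.* Let $\mathbb E_i$ condition on everything that precedes the keys of task $i$, including its anchor. The $k$-th summand of $\mathcal L_j(f)-\mathcal L_j(F)$ is a nondecreasing $1$-Lipschitz function of $-y_{jk}b_{jk}\langle w_k-w_k^F,\Phi(x_j)\rangle$. By Lemma 3, Jensen's inequality and (7),
$$
\mathbb E_iZ^i\le d\sum_k\mathbb E\Big\|\sum_j\eta_jy_{jk}b_{jk}\Phi(x_j)\Big\|\le dr\sum_k\Big(\sum_jb_{jk}^2\,\mathbb E\eta_j^2\Big)^{1/2}\le dr\sqrt{\hat C_t/m}\;\hat C^i .
$$
Therefore
$$
\sum_{i\le t}\mathbb E_iZ^i\le G. \tag{8}
$$

*Concentration.* If $p_j=1$, then $\xi_j$ is deterministic. Otherwise, by (7), changing $\xi_j$ changes $Z^i$ by at most $dr\sum_kb_{jk}/p_j\le G/\sqrt m$.

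Concatenate the Doob martingales of $Z^i-\mathbb E_iZ^i$ for $i=1,\dots,t$. The increments have the form $(\xi_j-p_j)\beta_j$, with $\beta_j$ predictable and $|\beta_j|\le G/\sqrt m$. Since $\sum_jp_j\le m$, their conditional variances sum to at most $G^2$.

For increments at most $b$ and total conditional variance at most $V$, Freedman's (1975) inequality bounds the probability of exceeding $u$ by $\exp(-u^2/(2V+2bu/3))$. Take $u=2G\sqrt L$ and use $m\ge M/2\ge4L$. This gives
$$
\Pr\big(Z>(1+2\sqrt L)G\big)\le e^{-L}.
$$
The same argument applies with $-\eta_j$ in place of $\eta_j$.

*Capacity.* We have $\xi_j=1$ exactly when the key of $j$ is at most $m/\hat C_t$. The buffer holds the $M$ smallest keys seen so far, so it contains all these examples unless $\sum_j\xi_j>M$. By the Chernoff bound,
$$
\Pr\Big(\sum_j\xi_j>M\Big)\le\exp\Big(-\frac{(M-m)^2}{2M}\Big), \tag{9}
$$
which equals $e^{-L}$. Outside this event,
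$$
\hat R_t(f)-\tilde R_t(f)=\sum_j\eta_j(\mathcal L_j(f)-\mathcal L_j(F)).
$$
Combine this with the two tail bounds and with Lemma 2 for $t+1$ tasks. The total failure probability is at most $6e^{-L}=\delta$. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

Apply Lemma 1 to each $\pi^i$. Fix an integer $N>M$ and let
$$
\mathcal X=\{(i,y,l): i\le t,\ y\in\operatorname{supp}\pi^i,\ l\in[N]\}.
$$
Under $P^i$, draw $y\sim\pi^i$ and an independent uniform $l\in[N]$, and set $x=(i,y,l)$.

Define $g(x)\in\mathbb R^{K_t}$ by $g_k(i,y,l)=y_k\phi_k(y)$ for $k\in\mathbb K^i$, and zero for other $k$. It is a unit vector by Lemma 1. With $\lambda=\sqrt{K_t}/(\sqrt M+\sqrt{K_t})$, set
$$
\Phi(x)=r\big(\sqrt\lambda\,g(x),\ \sqrt{1-\lambda}\,e_x\big)\in\mathbb R^{K_t}\oplus\mathbb R^{\mathcal X}.
$$
Then $\|\Phi(x)\|=r$. Given any replay objective $(S,\Psi)$, define
$$
z_k=\Big(-\frac{e_k}{\sqrt\lambda},\ \frac1{\sqrt{1-\lambda}}\sum_{x\in S}g_k(x)e_x\Big),\qquad w_k=\frac{\Lambda z_k}{\|z_k\|}.
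$$
The resulting $f\in\mathcal F$ satisfies
$$
f_k(x)=-\frac{\Lambda r}{\|z_k\|}\,g_k(x)\,[\![x\notin S]\!],\qquad 
\sum_k\|z_k\|^2=\frac{K_t}\lambda+\frac{|S|}{1-\lambda}\le(\sqrt M+\sqrt{K_t})^2 .
$$
Since $f$ vanishes on $S$, we have $\Psi(f|_S)=R_t(0)$.

On the task of label $k$ we have $y_kf_k(x)\le0$, so the hinge is in its linear range. Also $\Pr(x\in S\mid y)\le M/N$. Therefore
$$
R_t(f)-R_t(0)=\Lambda r\sum_k\frac{\mathbb E\big[a_k\phi_k[\![x\notin S]\!]\big]}{\|z_k\|}
\ge\Big(1-\frac MN\Big)\Lambda r\sum_k\frac{\sigma_k^{3/2}}{\|z_k\|}.
$$
By (6) and $\sum_k\sigma_k=C_t$, the last sum is at least $C_t^{3/2}/(\sqrt M+\sqrt{K_t})$. Let $N\to\infty$. ∎

### C.2 Upper Bound

Fix an instance and $\varepsilon>0$, and let all $n^i\to\infty$. Evaluate the objective (1) for $\hat\pi^i$ at the minimizer for $\pi^i$. By the law of large numbers, $\hat C_t\le C_t+\varepsilon$ with probability tending to one. By Lemma 2, there are datasets for which this holds together with $\sup_{\mathcal F}|R_t-\hat R_t|\le\varepsilon$. Fix such datasets.

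Run Algorithm 1 with $F=0$, $d=\Lambda$ and $m=M-\sqrt{M\log M}$. Inequalities (8) and (9) hold for every $m\in(0,M]$. They give $\mathbb EZ\le G$ and an overflow probability of at most $M^{-1/2}$. Since $Z\ge0$, some outcome without overflow has $Z\le G/(1-M^{-1/2})$.

For this outcome $\tilde R_t$ is a replay objective, because $\tilde R_t(0)=\hat R_t(0)=R_t(0)$. Its gap is at most $Z+\varepsilon$. Finally,
$$
(1-M^{-1/2})\sqrt m\ge(1-M^{-1/2})(\sqrt M-\sqrt{\log M})\ge\sqrt M-\sqrt{\log M}-1,
$$
which is positive for $M\ge6$. Let $\varepsilon\to0$. ∎

## D Proof of Theorem 3

### D.1 Reduction to Threshold Events

For finite measures $\mu,\nu$ on $\mathcal X$, let $\mathrm{dist}_\alpha(\mu,\nu)$ be the least $e\ge0$ such that
$$
\mu\{\langle w,\Phi\rangle\le b\}\le\nu\{\langle w,\Phi\rangle\le b+\alpha\}+e
$$
for all $\|w\|\le\Lambda$ and $b\in\mathbb R$, and likewise with $\mu,\nu$ exchanged. It suffices to check $|b|\le\Lambda r$. The definition gives the triangle inequality $\mathrm{dist}_{\alpha+\alpha'}(\mu,\nu')\le\mathrm{dist}_\alpha(\mu,\nu)+\mathrm{dist}_{\alpha'}(\nu,\nu')$.

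In the probability of $\{f_k(x^+)-f_k(x^-)\le v\}$, first exchange $P_k^+$ and $\mu_k^+$ with $x^-$ fixed. Then exchange $P_k^-$ and $\mu_k^-$ with $x^+$ fixed, using $-w_k$. All four measures have mass at most one. By Fubini's theorem, (4) therefore holds whenever
$$
\mathcal E\ge\sum_{i,k,s}\frac1{K^i}\,\mathrm{dist}_{\Delta_k/2}(P_k^s,\mu_k^s). \tag{10}
$$

Consider the ramps $\min\{1,(1-4(f_k-b)/\Delta_k)_+\}$ with $|b|\le\Lambda r$. They lie between $[\![f_k\le b]\!]$ and $[\![f_k\le b+\Delta_k/4]\!]$. Their Rademacher complexity is at most $8\Lambda r/(\Delta_k\sqrt{n_k^s})$, and $B\ge\ell_k^s(0)=1$. By Lemma 2, with probability at least $1-\delta$,
$$
\sum_{i,k,s}\frac1{K^i}\,\mathrm{dist}_{\Delta_k/4}(P_k^s,\hat P_k^s)\le8\mathcal B_t. \tag{11}
$$
It remains to compare $\hat P_k^s$ with $\mu_k^s$.

### D.2 Test Functions

Fix a task with $n\ge2$ examples and $K$ labels. Put $\gamma_k=\Delta_k/(\Lambda r)$, $\bar x_j=\Phi(x_j)/r$, and
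$$
\Xi_j=\bigoplus_{l\ge0}2^{-(l+1)/2}\,\bar x_j^{\otimes l},\qquad\text{so that }\|\Xi_j\|\le1 .
$$

**Lemma 4.** *There is an absolute constant $c_2\ge1$ with the following property. For each label $k$ and $\eta\in(0,1/4]$, there is a family $\mathcal T_{k,\eta}$ of functions $g:[n]\to[0,1]$, with $\log|\mathcal T_{k,\eta}|\lesssim\gamma_k^{-2}\log n$, such that:*

1. *for every $f\in\mathcal F$ and $|b|\le\Lambda r$, some $g$ satisfies $[\![f_k(x_j)\le b]\!]\le g(j)\le[\![f_k(x_j)\le b+\Delta_k/4]\!]$ for all $j$;*
2. *for every $g$ there is $\zeta$ with $\|\zeta\|\le\eta^{-c_2/\gamma}$ and $\max_j|g(j)-\langle\zeta,\Xi_j\rangle|\le\eta$.*

*Proof.* **A net.** Let $\varepsilon=\gamma_k/20$. Let $\mathcal W$ consist of the vectors of norm at most $2$ that are sums of at most $\varepsilon^{-2}$ terms $\pm\varepsilon\bar x_j$. Then $|\mathcal W|\le(2n+1)^{1/\varepsilon^2}$.

Given $\|\bar w\|\le1$, start from $w'=0$. While some $j$ has $|\langle\bar w-w',\bar x_j\rangle|>\varepsilon$, add $\varepsilon\bar x_j$ to $w'$ with the sign of that inner product. Each step lowers $\|\bar w-w'\|^2$ by more than $\varepsilon^2$. The process therefore stops at some $w'\in\mathcal W$ with $\max_j|\langle\bar w-w',\bar x_j\rangle|\le\varepsilon$.

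**A polynomial.** Let $I_-=[-1,-\gamma/80]$ and $I_+=[\gamma/80,1]$. Jackson's theorem states that a $\lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\lambda/D$ of a polynomial of degree $D$. Apply it with accuracy $1/6$ to the function that equals $5/6$ on $I_-$, equals $1/6$ on $I_+$, and is linear in between. This gives $p_0:[-1,1]\to[0,1]$ of degree $O(1/\gamma)$, with $p_0\ge2/3$ on $I_-$ and $p_0\le1/3$ on $I_+$.

Let $p(z)=\Pr(\mathrm{Bin}(l_0,p_0(z))>l_0/2)$ with $l_0=\lceil18\log(1/\eta)\rceil$. This polynomial has degree $D\lesssim\gamma^{-1}\log(1/\eta)$. Let $\psi$ equal $1$ on $I_-$, $0$ on $I_+$, and $p$ in between. Hoeffding's inequality gives $|\psi-p|\le\eta$ on $[-1,1]$.

**The family.** Take all functions
$$
g(j)=\psi\big((\langle w',\bar x_j\rangle-b')/4\big),\qquad w'\in\mathcal W,\quad b'\in\varepsilon\mathbb Z\cap[-2,2].
$$
Their number is as claimed.

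For property 1, let $w'$ approximate $w_k/\Lambda$ and choose $b'$ with $b'-b/(\Lambda r)\in[2\varepsilon,3\varepsilon]$. If $f_k(x_j)\le b$, the argument of $\psi$ is at most $-\varepsilon/4$. If $f_k(x_j)>b+\Delta_k/4$, it is at least $\varepsilon/4$. Since $\varepsilon/4\ge\gamma/80$, property 1 follows.

For property 2, the polynomial $q(z)=p((2z-b')/4)=\sum_lq_lz^l$ is bounded by one on $[-1,1]$. Bernstein's growth inequality $|q(z)|\le\max_\pm|z\pm\sqrt{z^2-1}|^D$ bounds it by $5^D$ on the complex circle $|z|=2$. By Cauchy's estimate, $|q_l|\le5^D2^{-l}$. The vector
$$
\zeta=\bigoplus_lq_l\,2^{(l+1)/2}(w'/2)^{\otimes l}
$$
satisfies $\langle\zeta,\Xi_j\rangle=q(\langle w'/2,\bar x_j\rangle)$ and $\|\zeta\|\le2\cdot5^D\le\eta^{-c_2/\gamma}$ for a suitable $c_2$. ∎

### D.3 The Halving Chain

Let $C,h,\sigma_k,\phi_k$ be given by Lemma 1 for the empirical label law $\hat\pi$. Put $H=\log(nKM)$ and $\theta=\gamma/(4c_2)\le1/4$. Taking expectations in the inequality of Lemma 1 gives
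$$
\Lambda rC^{3/2}\ge\Lambda r\sum_k\mathbb Ea_k=\frac2K\sum_k\frac1{\gamma_k}\ge2. \tag{12}
$$

For a multiset $T$ of indices, define
$$
\nu_{k,s}^T=\frac1{|T|}\sum_{j\in T:\,y_{jk}=s}\frac{C}{\hat\pi_k^s\,h(y_j)}\,\delta_j
=\frac{KC\Delta_k\sqrt{\sigma_k}}{|T|}\sum_{j\in T:\,y_{jk}=s}\phi_k(y_j)\,\delta_j .
$$
We also view this as a measure on the inputs $x_j$. If each index had frequency exactly $h(y_j)/(nC)$, it would equal $\hat P_k^s$. By rounding, there is an initial multiset, whose size is a power of two exceeding $M$, with $\frac1K\sum_{k,s}\|\nu_{k,s}^T-\hat P_k^s\|_1\le1/M$.

For each power of two $N_0\le M$, let $\eta_0=(K/N_0)^\theta$. Call $\mathcal T_{k,\min\{\eta_0,1/4\}}$ the *tests for $N_0$*. Each such test $g$ has a vector $\zeta$ with
$$
\|\zeta\|\le\eta_0\sqrt{N_0/K},\qquad\max_j|g(j)-\langle\zeta,\Xi_j\rangle|\le4\eta_0. \tag{13}
$$
Indeed, if $\eta_0>1/4$, take $\zeta=0$. Otherwise $N_0>K$, and Lemma 4 gives $\|\zeta\|\le(N_0/K)^{1/4}\le\eta_0\sqrt{N_0/K}$.

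**One halving step.** We use Theorem 1.3 of Bansal et al. (2018): for finitely many vectors $u_l$ of norm at most one, there are random signs $\epsilon_l$ such that $\mathbb E\exp\langle\omega,\sum_l\epsilon_lu_l\rangle\le\exp(20\|\omega\|^2)$ for all $\omega$.

Let $|T|=N$. To each occurrence $j\in T$ assign
$$
V_j=\Big(\big(\phi_k(y_j)[\![y_{jk}=s]\!]\,\Xi_j\big)_{k,s},\ e_j\Big),
$$
where the $e_j$ are orthonormal over occurrences. Since $\sum_k\phi_k^2=1$, we have $\|V_j\|^2\le2$. Pair up the occurrences and apply the theorem to the vectors $(V_j-V_{j'})/\sqrt8$. This gives signs $\epsilon_j$ that are opposite within each pair. Let $T'$ consist of the $N/2$ occurrences with sign $+1$.

For a test $g$ of label $k$, we can write
$$
\sum_{j\in T}\epsilon_j\phi_k(y_j)[\![y_{jk}=s]\!]\,g(j)=\Big\langle\omega,\sum_j\epsilon_jV_j\Big\rangle .
$$
Here $\omega$ has $\zeta$ in block $(k,s)$, zero in the other blocks, and $\phi_k(y_j)[\![y_{jk}=s]\!](g(j)-\langle\zeta,\Xi_j\rangle)$ in coordinate $e_j$. Put $N_k=\sum_{j\in T}\phi_k(y_j)^2$, so that $\sum_kN_k=N$. By (13),
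$$
\|\omega\|\le\eta_0\big(\sqrt{N_0/K}+4\sqrt{N_k}\big).
$$

Over both signs and all $N_0$, label $k$ has $\exp(O(H/\gamma_k^2))$ tests. By the subgaussian tail bound, all their inner products are $O(\gamma_k^{-1}\sqrt H\,\|\omega\|)$ in absolute value, except with probability at most $1/(2K)$. Fix signs for which this holds for every label.

Using $\Delta_k/\gamma_k=\Lambda r$, Cauchy–Schwarz and $\sum_k\sigma_k=C$, we obtain for the tests of every $N_0\le N$,
$$
\frac1K\sum_{k,s}\max_g\big|\nu_{k,s}^{T'}g-\nu_{k,s}^Tg\big|
\lesssim\frac{\Lambda rC\sqrt H\,\eta_0}N\sum_k\sqrt{\sigma_k}\big(\sqrt{N_0/K}+\sqrt{N_k}\big)
\le\frac{2\Lambda rC^{3/2}\sqrt H\,\eta_0}{\sqrt N}.
$$

**Iterating.** Halve down to size one. For the member $T$ of size $N_0$, sum the last bound over $N=2N_0,4N_0,\dots$. The series is geometric, and by (12) it absorbs the initial error $1/M$. Property 1 of Lemma 4 gives
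$$
\frac1K\sum_{k,s}\mathrm{dist}_{\Delta_k/4}(\hat P_k^s,\nu_{k,s}^T)\lesssim\Lambda rC^{3/2}\sqrt H\,K^\theta N_0^{-1/2-\theta}. \tag{14}
$$

Define $\mu_k^s=\nu_{k,s}^T/\max\{1,\nu_{k,s}^T(\mathcal X)\}$. Taking $b=\Lambda r$ in the definition of $\mathrm{dist}$ shows that the mass removed is at most $\mathrm{dist}_{\Delta_k/4}(\hat P_k^s,\nu_{k,s}^T)$. So (14) holds for $\mu_k^s$ with twice the constant.

### D.4 Bound for Continual Tasks

Task $i$ has quota $m_i=M\hat C^i/\hat C_t$, and the quotas sum to $M$. If $m_i\ge1$, the retained size exceeds $m_i/2$, so (14) holds with $m_i$ in place of $N_0$. If $m_i<1$, nothing is stored and $\mu_k^s=0$. The left side of (14) is then at most $2$, and the same bound follows from (12).

By Hölder's inequality,
$$
\sum_{i\le t}\frac{(\hat C^i)^{3/2}(K^i)^\theta}{m_i^{1/2+\theta}}
=\Big(\frac{\hat C_t}M\Big)^{1/2+\theta}\sum_{i\le t}(\hat C^i)^{1-\theta}(K^i)^\theta
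\le\frac{\hat C_t^{3/2}}{\sqrt M}\Big(\frac{K_t}M\Big)^\theta .
$$
Together with (10), (11) and the triangle inequality, this proves part (a) with $c_0=1/(4c_2)$. ∎

### D.5 Proof of Part (b)

Use the linear kernel and one balanced label. Positives are uniform on $\{(a,0):a\in\{0,1\}^N\}$, and the only negative input is $(0,\sqrt N)$. Take $r=\sqrt N$, $\Lambda=2\sqrt N$ and $\Delta_1=1/4$.

For $b\in\{0,1\}^N$ and $c\in\{\frac12,\frac32,\dots,N+\frac12\}$, the weight $(b,c/\sqrt N)$ has norm at most $\Lambda$. Its score differences $\langle a,b\rangle-c$ have absolute value at least $1/2$. Hence $Q^{-1}=Q^1=\Pr(\langle a,b\rangle<c)$.

Let $\nu(a)$ be the weight that the buffer gives to the pair with positive $a$, minus $2^{-N}$. By (4) at $u=0$, we have $|\nu\{\langle a,b\rangle<c\}|\le\mathcal E$. Taking differences gives $|\nu\{\langle a,b\rangle=l\}|\le2\mathcal E$ for $l=0,\dots,N$. So
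$$
\Big|\sum_a\nu(a)(-1)^{\langle a,b\rangle}\Big|\le2(N+1)\mathcal E\qquad\text{for all }b .
$$
At least $2^{N-1}$ positives are not stored, so $\sum_a\nu(a)^2\ge1/(4M)$. By Parseval's identity,
$$
\mathcal E\ge\frac1{4(N+1)\sqrt M}\ge\frac\gamma{\sqrt M}.
$$

For the last claim, take $n=M^2$, $\delta=1/2$ and $B=1+1/\gamma$. Proposition 1 gives $\Lambda r\hat C_1^{3/2}\le2/\gamma$. With probability tending to one as $N\to\infty$, we have $\mathcal B_1=O(1/(\gamma M))=o(\gamma/\sqrt M)$. If (a) held with an exponent $\vartheta$ in place of $c_0\gamma$, we would get $M^\vartheta=O(\gamma^{-5/2})$. Since $\log M=\Theta(1/\gamma)$, this forces $\vartheta=O(\gamma\log(1/\gamma))$. ∎

## E Proof of Proposition 2

Let $y_1,y_2$ be independent with $\Pr(y_k=1)=p$, where $p$ is irrational. Take $\Phi(x)=x=(y_1,y_2)$, $r=\sqrt2$ and $\Lambda=\rho_k^s=\Delta_k^s=1$. Let $f(x)=(y_2,y_1)$. Each head is independent of its own label, so the Macro-AUC is at most $1/2$. The loss is zero whenever $y_1=y_2$.

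With probability tending to one, all four label vectors occur at least $M$ times. The greedy step then separates over the two labels. From counts $(a,b)$, a label moves to whichever of $(a+1)/b$ and $a/(b+1)$ is closer to its empirical ratio.

These two candidates are distinct, and each is rational or infinite. The irrational number $p/(1-p)$ is therefore strictly closer to one of them. Only finitely many pairs have $a+b<M$, and both empirical ratios converge to $p/(1-p)$. So, with probability tending to one, the two labels make the same choice from the same counts. By induction, every stored example has $y_1=y_2$. ∎
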